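\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Qq}{\mathcal{Q}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
An interpolation-inspired closure certificate is a list of functions
$\Tt_0,\dots,\Tt_k$ on pairs of states of a discrete-time dynamical system.
Oumer, Murali, and Zamani introduced these certificates to verify safety and
persistence, and to verify a linear temporal logic formula by means of a
B\"uchi automaton for its negation. We give a simpler proof of their soundness
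theorems, for every $k$, every state set, and every transition relation. It
consists of one induction and one choice of a least element. For persistence,
we show that among the visits to the given set after time $k$, one of least
rank occurs at most $k$ steps before the last visit. The bound $k$ is attained.
The argument also avoids a step of the original proof that is not justified
when $k\geq1$. Finally, we show that an interpolation-inspired barrier
certificate yields a closure certificate for safety that is a difference of
two indicator values.
\end{abstract}

\title[Soundness of Interpolation-Inspired Closure Certificates]{A Short
Soundness Proof for Interpolation-Inspired Closure Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
\label{sec:intro}

A dynamical system with infinitely many states cannot be verified by listing
its behaviors. One looks instead for a certificate, that is, a function
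satisfying local conditions from which the desired property follows. Barrier
certificates~\cite{PJ04} are functions of one state and establish safety.
Closure certificates (CCs)~\cite{MTZ24} are functions of two states. They also
establish persistence, the property that a given set is visited finitely often,
and through it specifications in linear temporal logic (LTL).

Oumer, Murali, and Zamani~\cite{OMZ26a} replace the single function of a CC by
a list $\Tt_0,\dots,\Tt_k$, which they call an \emph{interpolation-inspired
closure certificate} (ICC). Their main theorem states that a system satisfies
an LTL formula if there is an ICC for its product with a B\"uchi automaton for
the negated formula~\cite[Theorem~9]{OMZ26a}. The substance of this result is
the corresponding theorem for persistence~\cite[Theorem~8]{OMZ26a}. Its proof
propagates nonnegativity from $\Tt_0$ up to $\Tt_k$, and then further along the
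trajectory at level $k$. It next enumerates an infinite sequence of visits,
derives by another induction a linearly decreasing bound along that sequence,
and lets the bound become negative. When $k\geq1$, one more step is needed,
because $\Tt_k$ may be negative on two visits that are close in time
(Section~\ref{sec:case}). The sequence of visits has to be thinned first.

In this paper, we prove the same theorems under the same hypotheses with two
simplifications. First, we repeat $\Tt_k$ indefinitely. This merges the two
propagation rules into one, and a single induction shows that $\Tt_i$ is
nonnegative on states $i+1$ steps apart. Safety follows with no case
distinction. Second, we choose one visit of least rank among those after time
$k$, and apply the decrease condition \emph{once} to see that all visits end
within $k$ further steps. No sequence of visits is extracted, thinned, or
summed over. The original proof is itself short, and we keep its two
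ingredients, a transition invariant and a rank. Our contribution is an argument
with fewer steps, which is complete for every $k$ and locates the last visit.

We also shorten the conversion of an interpolation-inspired barrier certificate
into an ICC~\cite[Theorem~7]{OMZ26a}. The level-by-level construction and its
case analysis are replaced by the function $\one_I(y)-\one_I(x)$ for one set
$I$. The sum-of-squares and scenario methods of~\cite{OMZ26a} for computing
certificates are outside the scope of this paper.

\vspace{0.5em}\noindent\textbf{Related works.}
Transition invariants are due to Podelski and Rybalchenko~\cite{PR04}. Murali,
Trivedi, and Zamani~\cite{MTZ24} introduced CCs as their functional counterpart
and proved soundness for $k=0$, with a bounded certificate in the persistence
and LTL cases. Interpolation~\cite{McM03} motivated the lists of barrier
functions in~\cite{OMTZ24}, and then the ICCs for safety and persistence
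in~\cite{OMZ25}, the conference version of~\cite{OMZ26a}. The persistence
proofs in~\cite[Theorem~5]{MTZ24}, in~\cite{OMZ26a}, and for the control and
vector variants in~\cite[Theorem~2]{MOZ25} and~\cite[Theorem~10]{OMZ26b} all
sum decrements along an infinite sequence of visits.

The tools used here are classical. Ranks in a well-ordered set go back at least
to Floyd~\cite{Flo67}, and choosing a least element is the standard alternative
to infinite descent. Capping an index at the last level already occurs in the
proof of~\cite[Theorem~7]{OMZ26a}. Our conversion of barrier certificates is a
variant of the two-valued construction in~\cite[Theorem~4]{MTZ24}. The passage
from persistence to LTL is the usual automata-theoretic one~\cite{VW94}, as
in~\cite{MTZ24,OMZ26a}. None of our proofs invokes a result about certificates
from these papers.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Notation}
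We write $\N=\{0,1,2,\dots\}$, and $\lfloor a\rfloor$ for the integer part of
$a\in\R$. The function $\one_I$ equals $1$ on the set $I$ and $0$ elsewhere.

\subsection{Discrete-time Dynamical System}

\begin{definition}
A \emph{system} $\Sys=(\Xx,\Xx_0,f)$ consists of a set $\Xx$ of states, a
subset $\Xx_0$ of initial states, and a set $f(x)\subseteq\Xx$ of successors
for each $x\in\Xx$. A \emph{state sequence} is an infinite sequence
$(x_0,x_1,\dots)$ with $x_0\in\Xx_0$ and $x_{t+1}\in f(x_t)$ for all $t\in\N$.
\end{definition}

No structure is imposed on $\Xx$, and $f(x)$ may have any cardinality,
including zero. Certificates need not be bounded or continuous.

\subsection{Formal Specifications}

\subsubsection{Safety}
Let $\Xx_u\subseteq\Xx$ be disjoint from $\Xx_0$. The system is \emph{safe}
with respect to $\Xx_u$ if every state sequence has $x_t\notin\Xx_u$ for all
$t\geq1$.

\begin{definition}[IBC~\cite{OMTZ24}]
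\label{def:ibc}
Functions $\Bb_0,\dots,\Bb_m:\Xx\to\R$ form an \emph{interpolation-inspired
barrier certificate} (IBC) for $\Sys$ and $\Xx_u$ if $\Bb_0\leq0$ on $\Xx_0$,
every $\Bb_i$ is positive on $\Xx_u$, and for all $x\in\Xx$, $x'\in f(x)$, and
$0\leq i\leq m$,
\[
\Bb_i(x)\leq0\implies\Bb_{\min(i+1,m)}(x')\leq0.
\]
\end{definition}

\subsubsection{Persistence}
Let $\Xx_{VF}\subseteq\Xx$. A \emph{visit} of a state sequence is a time $t$
with $x_t\in\Xx_{VF}$. Persistence requires that every state sequence have
finitely many visits.

\subsubsection{Linear Temporal Logic}
Let $\Sigma$ be the power set of a finite set of atomic propositions, and let
$\Ll:\Xx\to\Sigma$ be a labeling. The \emph{trace} of a state sequence is the
word $(\Ll(x_0),\Ll(x_1),\dots)$. For an LTL formula $\phi$, the notation
$\Sys\models_{\Ll}\phi$ means that all traces satisfy $\phi$.

A nondeterministic B\"uchi automaton (NBA)
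$\Aa=(\Sigma,\Qq,\Qq_0,\delta,\Qq_F)$ has a finite state set $\Qq$, initial and
accepting subsets $\Qq_0$ and $\Qq_F$, and successor sets
$\delta(q,\sigma)\subseteq\Qq$. A \emph{run} on a word
$(\sigma_0,\sigma_1,\dots)$ is a sequence $(q_0,q_1,\dots)$ with $q_0\in\Qq_0$
and $q_{t+1}\in\delta(q_t,\sigma_t)$. The word is \emph{accepted} if some run
on it has $q_t\in\Qq_F$ for infinitely many $t$. We say that $\Aa$
\emph{represents} $\neg\phi$ if it accepts exactly the words that violate
$\phi$. Such an automaton exists for every $\phi$~\cite{VW94}. In
Theorem~\ref{thm:ltl} it is part of the data, and nothing else about LTL is
used.

\section{Interpolation-Inspired Closure Certificates}
\label{sec:icc}

The three kinds of ICC in~\cite[Definitions~3.1--3.3]{OMZ26a} share the
following conditions on functions $\Tt_0,\dots,\Tt_k:\Xx\times\Xx\to\R$, where
$k\in\N$. For all $x,y\in\Xx$ and $x'\in f(x)$,
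\begin{align}
&\Tt_0(x,x')\geq0, \label{eq:c1}\\
&\Tt_i(x',y)\geq0\implies\Tt_{i+1}(x,y)\geq0\qquad(0\leq i<k),\label{eq:c2}\\
&\Tt_k(x',y)\geq0\implies\Tt_k(x,y)\geq0. \label{eq:c3}
\end{align}
Throughout, we put $\Tt_i:=\Tt_k$ for $i>k$. Condition~\eqref{eq:c3} then says
that~\eqref{eq:c2} also holds for every $i\geq k$.

\begin{lemma}
\label{lem:steps}
Under conditions~\eqref{eq:c1}--\eqref{eq:c3}, every state sequence satisfies
$\Tt_i(x_s,x_{s+i+1})\geq0$ for all $i,s\in\N$. In particular,
\begin{equation}
\label{eq:far}
\Tt_k(x_s,x_t)\geq0\qquad\text{whenever }t>s+k.
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $i$, for all $s$ at once. The case $i=0$
is~\eqref{eq:c1}. If $\Tt_i(x_{s+1},x_{s+i+2})\geq0$, then~\eqref{eq:c2} gives
$\Tt_{i+1}(x_s,x_{s+i+2})\geq0$. For~\eqref{eq:far}, take $i=t-s-1\geq k$.
\end{proof}

\subsection{ICCs for Safety}

\begin{definition}[ICC for Safety]
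\label{def:safe}
Functions $\Tt_0,\dots,\Tt_k$ satisfying \eqref{eq:c1}--\eqref{eq:c3} form an
ICC for safety with respect to $\Xx_u$ if, for some $\eta>0$,
\begin{equation}
\label{eq:safe}
\Tt_i\leq-\eta\quad\text{on }\Xx_0\times\Xx_u\qquad(0\leq i\leq k).
\end{equation}
\end{definition}

\begin{theorem}[ICCs imply Safety]
\label{thm:safe}
A system that has an ICC as in Definition~\ref{def:safe} is safe with respect
to $\Xx_u$.
\end{theorem}

\begin{proof}
For any state sequence and any $t\geq1$, Lemma~\ref{lem:steps} gives
$\Tt_{t-1}(x_0,x_t)\geq0$. Since $\Tt_{t-1}$ is one of $\Tt_0,\dots,\Tt_k$,
condition~\eqref{eq:safe} shows that $x_t\notin\Xx_u$.
\end{proof}

The next result contains~\cite[Theorem~7]{OMZ26a}, which is the case $k=m-1$.

\begin{theorem}[IBCs yield ICCs]
\label{thm:ibc}
If $\Sys$ has an IBC $\Bb_0,\dots,\Bb_m$ for $\Xx_u$, then for every $k\in\N$
it has an ICC $\Tt_0,\dots,\Tt_k$ for safety with respect to $\Xx_u$.
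\end{theorem}

\begin{proof}
The set $I=\{x\mid\Bb_i(x)\leq0\text{ for some }i\}$ contains $\Xx_0$, is
disjoint from $\Xx_u$, and contains the successors of its elements. Let every
$\Tt_i$ be
\[
\Tt(x,y)=\one_I(y)-\one_I(x).
\]
For $x'\in f(x)$ we have $\Tt(x,x')\geq0$, and so
$\Tt(x,y)=\Tt(x,x')+\Tt(x',y)\geq\Tt(x',y)$. This proves
\eqref{eq:c1}--\eqref{eq:c3}. Since $\Tt=-1$ on $\Xx_0\times\Xx_u$,
condition~\eqref{eq:safe} holds with $\eta=1$.
\end{proof}

\subsection{ICCs for Persistence}

\begin{definition}[ICC for Persistence]
\label{def:pers}
Functions $\Tt_0,\dots,\Tt_k$ satisfying \eqref{eq:c1}--\eqref{eq:c3} form an
ICC for persistence with respect to $\Xx_{VF}$ if, for some $\eta>0$ and all
$x_0\in\Xx_0$ and $y,z\in\Xx_{VF}$,
\begin{equation}
\label{eq:pers}
\big(\Tt_k(x_0,y)\geq0\big)\wedge\big(\Tt_k(y,z)\geq0\big)
\implies\Tt_k(x_0,z)\leq\Tt_k(x_0,y)-\eta.
\end{equation}
\end{definition}

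\begin{theorem}[ICCs imply Persistence]
\label{thm:pers}
If a system has an ICC as in Definition~\ref{def:pers}, then each of its state
sequences visits $\Xx_{VF}$ finitely often.
\end{theorem}

\begin{proof}
Fix a state sequence. If it has no visit after time $k$, we are done.
Otherwise, give each visit $t>k$ the \emph{rank}
\[
r(t)=\big\lfloor\Tt_k(x_0,x_t)/\eta\big\rfloor,
\]
which lies in $\N$ by~\eqref{eq:far}, and let $s>k$ be a visit of least rank.
For a visit $t>s+k$, both $\Tt_k(x_0,x_s)$ and $\Tt_k(x_s,x_t)$ would be
nonnegative by~\eqref{eq:far}, so~\eqref{eq:pers} would give
$r(t)\leq r(s)-1$. Hence there is no visit after time $s+k$.
\end{proof}

\subsection{ICCs for LTL Specifications}

\begin{definition}[ICC for LTL]
\label{def:ltl}
Let $\Sys$ be a system with labeling $\Ll$, and let $\Aa$ be an NBA. Functions
$\Tt_0,\dots,\Tt_k:(\Xx\times\Qq)^2\to\R$ form an ICC for $\Sys\otimes\Aa$ if
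the following hold for some $\eta>0$. For all $(x,q),v\in\Xx\times\Qq$,
$x'\in f(x)$, and $q'\in\delta(q,\Ll(x))$,
\begin{align*}
&\Tt_0\big((x,q),(x',q')\big)\geq0,\\
&\Tt_i\big((x',q'),v\big)\geq0\implies\Tt_{i+1}\big((x,q),v\big)\geq0
\qquad(0\leq i<k),\\
&\Tt_k\big((x',q'),v\big)\geq0\implies\Tt_k\big((x,q),v\big)\geq0.
\end{align*}
Moreover, for all $u\in\Xx_0\times\Qq_0$ and $v,w\in\Xx\times\Qq_F$,
\[
\big(\Tt_k(u,v)\geq0\big)\wedge\big(\Tt_k(v,w)\geq0\big)
\implies\Tt_k(u,w)\leq\Tt_k(u,v)-\eta.
\]
\end{definition}

We can now prove the main theorem of~\cite{OMZ26a}.

\begin{theorem}[ICCs verify LTL]
\label{thm:ltl}
Let $\phi$ be an LTL formula and let the NBA $\Aa$ represent $\neg\phi$. If
there is an ICC for $\Sys\otimes\Aa$, then $\Sys\models_{\Ll}\phi$.
\end{theorem}

\begin{proof}
Let $\Sys\otimes\Aa$ be the system with states $\Xx\times\Qq$, initial states
$\Xx_0\times\Qq_0$, and successor sets $f(x)\times\delta(q,\Ll(x))$.
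Definition~\ref{def:ltl} is Definition~\ref{def:pers} for this system and the
set $\Xx\times\Qq_F$. Given a state sequence $(x_t)$ of $\Sys$ and a run
$(q_t)$ on its trace, the pairs $(x_t,q_t)$ form a state sequence of
$\Sys\otimes\Aa$. By Theorem~\ref{thm:pers}, $q_t\in\Qq_F$ for only finitely
many $t$. Thus $\Aa$ accepts no trace of $\Sys$, and every trace satisfies
$\phi$.
\end{proof}

\section{Case Study}
\label{sec:case}

The following example is not needed for the proofs. It shows that the delay of
$k$ steps in the proof of Theorem~\ref{thm:pers} cannot be reduced. Fix
$k\geq1$ and take
\begin{gather*}
\Xx=\N,\qquad\Xx_0=\{0\},\qquad f(x)=\{x+1\},\qquad
\Xx_{VF}=\{k+1,\dots,2k+1\},\\
\Tt_i(x,y)=y-x-i-1\quad(0\leq i\leq k),\qquad\eta=1.
\end{gather*}
Conditions~\eqref{eq:c1}--\eqref{eq:c3} hold because $\Tt_0(x,x+1)=0$,
$\Tt_i(x+1,y)=\Tt_{i+1}(x,y)$ for $i<k$, and $\Tt_k(x+1,y)<\Tt_k(x,y)$.
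Condition~\eqref{eq:pers} holds because $\Tt_k<0$ on
$\Xx_{VF}\times\Xx_{VF}$. The only state sequence is $x_t=t$, and its visits
have ranks $r(t)=t-k-1$. The visit of least rank is $s=k+1$, and the last visit
is exactly $s+k$. In between, the rank increases at every step.

The example also identifies the missing step in the proof
of~\cite[Theorem~8]{OMZ26a}. There the visited states are listed as
$z_0,z_1,\dots$ after an initial segment is discarded, and
$\Tt_k(z_i,z_j)\geq0$ for all $i<j$ is inferred from
conditions~\eqref{eq:c1}--\eqref{eq:c3}. These conditions do not involve
$\Xx_{VF}$, so they still hold above if we take $\Xx_{VF}=\N$. There are then
infinitely many visits, yet $\Tt_k(z_i,z_{i+1})=-k<0$ for every $i$. The
statement of the theorem is unaffected, and its original proof can be repaired
by keeping only every $(k+1)$-th visit. The proof of Theorem~\ref{thm:pers}
needs no such step, since it makes no comparison between nearby visits.

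\section{Conclusion}

The soundness of ICCs for safety, persistence, and LTL rests on two facts. With
the last function repeated, $\Tt_i$ is nonnegative on states $i+1$ steps apart
along a state sequence. Under the decrease condition, among the visits after
time $k$, one of least rank lies within $k$ steps of the last visit. Both facts
hold for every $k$ and for arbitrary, possibly nondeterministic, discrete-time
systems.

\begin{thebibliography}{OMTZ24}

\bibitem[Flo67]{Flo67}
R.~W. Floyd.
\newblock Assigning meanings to programs.
\newblock In \emph{Mathematical Aspects of Computer Science}, Proceedings of
Symposia in Applied Mathematics 19, pages 19--32, 1967.

\bibitem[McM03]{McM03}
K.~L. McMillan.
\newblock Interpolation and SAT-based model checking.
\newblock In \emph{Computer Aided Verification}, pages 1--13, 2003.

\bibitem[MOZ25]{MOZ25}
V.~Murali, M.~A. Oumer, and M.~Zamani.
\newblock Control closure certificates.
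\newblock arXiv:2508.03947, 2025.

\bibitem[MTZ24]{MTZ24}
V.~Murali, A.~Trivedi, and M.~Zamani.
\newblock Closure certificates.
\newblock In \emph{Hybrid Systems: Computation and Control}, 2024.
\newblock arXiv:2305.17519.

\bibitem[OMTZ24]{OMTZ24}
M.~A. Oumer, V.~Murali, A.~Trivedi, and M.~Zamani.
\newblock Safety verification of discrete-time systems via
interpolation-inspired barrier certificates.
\newblock \emph{IEEE Control Systems Letters}, 8:3183--3188, 2024.

\bibitem[OMZ25]{OMZ25}
M.~A. Oumer, V.~Murali, and M.~Zamani.
\newblock Interpolation-inspired closure certificates.
\newblock In \emph{IEEE Conference on Decision and Control}, pages 6939--6944,
2025.

\bibitem[OMZ26a]{OMZ26a}
M.~A. Oumer, V.~Murali, and M.~Zamani.
\newblock Interpolation-inspired closure certificates.
\newblock arXiv:2602.12436, 2026.

\bibitem[OMZ26b]{OMZ26b}
M.~A. Oumer, V.~Murali, and M.~Zamani.
\newblock Vector certificates for $\omega$-regular specifications.
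\newblock arXiv:2603.00379, 2026.

\bibitem[PJ04]{PJ04}
S.~Prajna and A.~Jadbabaie.
\newblock Safety verification of hybrid systems using barrier certificates.
\newblock In \emph{Hybrid Systems: Computation and Control}, pages 477--492,
2004.

\bibitem[PR04]{PR04}
A.~Podelski and A.~Rybalchenko.
\newblock Transition invariants.
\newblock In \emph{Logic in Computer Science}, pages 32--41, 2004.

\bibitem[VW94]{VW94}
M.~Y. Vardi and P.~Wolper.
\newblock Reasoning about infinite computations.
\newblock \emph{Information and Computation}, 115(1):1--37, 1994.

\end{thebibliography}

\end{document}
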